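# OVER-RELAXATION GIVES THE AVERAGED CQ ALGORITHM THE OPTIMAL CONVERGENCE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that relaxation can accelerate the CQ algorithm for the consistent split feasibility problem $x\in C$, $Ax\in Q$, with arbitrary closed convex sets in Hilbert spaces. We over-relax both projections of the averaged CQ algorithm and carry one auxiliary vector, which is not needed when $AA^*=I$. Three results hold for the stepsize $1/\|A\|^2$. Without any regularity, the relaxation parameters $2(k+1)/(k+2)$ give points $y_n\in C$ with $\mathrm d_Q(Ay_n)\le\|A\|d_0/(2n+1)$, where $d_0$ is the initial distance to the solution set. Under bounded linear regularity with constant $\gamma<\|A\|$, the parameter $2/(1+s)$, $s=\gamma/\|A\|$, gives strong convergence with asymptotic factor at most $(1-s)/(1+s)$. Under Hölderian regularity with exponent $\tau<1$, a predetermined schedule depending on $\tau$ gives strong convergence of order $n^{-\tau/(1-\tau)}$, twice the exponent known for the averaged CQ algorithm. In the worst case, no method built from $A$, $A^*$, the two projections and linear combinations improves the first bound, the factor or the exponent. For $A=I$, the results show that Young's rate for successive over-relaxation holds globally for over-relaxed alternating projections onto any two boundedly linearly regular convex sets.

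**Keywords.** Split feasibility problem, Averaged CQ algorithm, Over-relaxation, Alternating projections, Hölderian regularity, Optimal convergence rate.

## 1. INTRODUCTION

Consider real Hilbert spaces $H_1,H_2$, closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$, and a nonzero bounded linear operator $A:H_1\to H_2$. The split feasibility problem (SFP) of Censor and Elfving [8] asks for a point of
$$S:=C\cap A^{-1}Q. \tag{1.1}$$
All results below assume $S\neq\emptyset$. The standard method is Byrne's CQ algorithm [7]. Its averaged form, due to Xu [20], is
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(x_n-\beta_nA^*(I-P_Q)Ax_n\big). \tag{1.2}$$

Wang et al. [19] proved linear convergence of the CQ algorithm under bounded linear regularity. Yu, Wang, Li and Zhou [22] studied (1.2) with $\alpha_n\in[0,1]$ under regularity with a Hölder exponent $\tau$ (Definition 2.2). For $\tau<1$, put
$$\theta:=\frac{\tau}{1-\tau}.$$
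With constant or dynamic stepsizes and $\alpha_n$ bounded away from zero, they obtained $\|x_n-x^*\|=O(n^{-\theta/2})$. Their experiments suggest that the averaging parameter can speed up the method, but their estimates show no such gain. Example 4.2 shows that the order $n^{-\theta/2}$ cannot be improved in their parameter range. This raises the question of whether relaxation can accelerate the CQ algorithm at all.

For linear problems the answer is classical. Young [21] showed that successive over-relaxation with a parameter close to $2$ replaces the condition number by its square root, and Golub and Varga [12] connected it with Chebyshev acceleration. Relaxed projections onto convex sets have been studied since [13]. Fält and Giselsson [10] proved that, for two subspaces whose Friedrichs angle has sine $s$, relaxing both projections by $2/(1+s)$ gives the factor $(1-s)/(1+s)$. They extended this locally to smooth manifolds, and asymptotically to convex sets with a finite identification property, which they showed can fail [11]. See [23] for recent local results. For general convex sets, the global estimates that we know, such as those in [2, 5], use the coefficient $\lambda(2-\lambda)$ in the Fejér inequality. They deteriorate as the relaxation parameter $\lambda$ tends to $2$.

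We prove that the linear rates hold globally for general convex sets. The method is the following.

**Algorithm 1.1.** Choose $x_0=y_0\in C$, a stepsize $0<\beta\le1/\|A\|^2$ and parameters $\lambda_k\in(1,2)$, $k\ge1$. Set $v_0=0$ and, for $n\ge0$,
$$\begin{aligned}
e_n&=\lambda_{2n+1}(I-P_Q)(Ax_n+v_n)-v_n,\\
y_{n+1}&=P_C(x_n-\beta A^*e_n),\\
x_{n+1}&=(1-\lambda_{2n+2})x_n+\lambda_{2n+2}y_{n+1},\\
v_{n+1}&=(\lambda_{2n+2}-1)e_n .
\end{aligned}$$
The output is $y_n$.

Each iteration applies each of $A,A^*,P_C,P_Q$ once. Replacing $v_n$ by $0$ gives (1.2) with $\alpha_n=\lambda_{2n+2}$ and $\beta_n=\lambda_{2n+1}\beta$. If $\beta AA^*=I$, the vector $v_n$ can be eliminated, and the method consists of over-relaxed alternating projections onto $A^{-1}Q$ and $C$. We use three rules:
$$\lambda_k=\frac{2(k+1)}{k+2}; \tag{1.3}$$
$$\lambda_k=\lambda\in(1,2); \tag{1.4}$$
$$\lambda_k=\frac{2(k+a)}{k+2a}\quad\text{with } a>1. \tag{1.5}$$
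They come from the linear theory. Rule (1.3) is a limiting form of the recursion in [12], rule (1.4) is Young's, and (1.5) is the Gegenbauer recurrence behind Brakhage's $\nu$-methods [6].

Let $d_0:=\mathrm d_S(x_0)$ and $\beta=1/\|A\|^2$. The main results are as follows.

- With (1.3) and no regularity, $\mathrm d_Q(Ay_n)\le\|A\|d_0/(2n+1)$, and $\{y_n\}$ converges weakly to a solution (Theorem 3.3).
- With (1.4) and bounded linear regularity, Young's formula bounds the convergence factor for every $\lambda\in(1,2)$. If the regularity constant is $\gamma=s\|A\|$ with $s<1$, the choice $\lambda=2/(1+s)$ gives the factor $(1-s)/(1+s)$ (Theorem 3.4).
- With (1.5), regularity with exponent $\tau<1$ and $a>1/(1-\tau)$, we have $\|y_n-x^*\|=O(n^{-\theta})$ (Theorem 3.5).

These match lower bounds of the kind known for linear equations [16], which Proposition 4.1 proves for span methods. In this class the worst-case residual after $n$ steps is therefore exactly the same for the SFP as for a linear equation.

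The orders alone can be reached by other means. Applied to $\frac12\mathrm d_Q^2(Ax)$ on $C$, FISTA [4] gives the residual bound $2\|A\|d_0/(n+1)$. OptISTA [14], which is optimal for general composite problems, gives about $\sqrt2\|A\|d_0/n$. Primal–dual and anchored schemes [9, 15] also reach order $1/n$, and restarting yields accelerated rates under error bounds [1, 18]. For instance, restarting the FISTA bound at the best interval gives a factor of about $\exp(-s/(2e))$, whereas $(1-s)/(1+s)\le\exp(-2s)$. To our knowledge, two things are new here: the optimal constants for general $C$ and $Q$, and a global proof that over-relaxation accelerates projections onto general convex sets. The underlying sequence of relaxed projections remains Fejér monotone.

Section 2 reduces Algorithm 1.1 to a two-set iteration. Section 3 proves the rates, all of which follow from one inequality (Lemma 3.2). Section 4 contains lower bounds and examples.

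## 2. PRELIMINARIES

We write $\mathrm d_\Omega$ and $P_\Omega$ for the distance to and the projection onto a nonempty closed convex set $\Omega$, and $\overline{\mathbf B}(x,r)$ for a closed ball. The following facts are in [3, Theorems 3.14 and 5.5].

**Lemma 2.1.** *Let $\Omega$ be a nonempty closed convex subset of a Hilbert space.*

(i) *$\langle z-P_\Omega z,\,P_\Omega z-w\rangle\ge0$ for all $z$ and all $w\in\Omega$. In particular, $P_\Omega$ is nonexpansive.*

(ii) *Suppose that $\|z_{k+1}-w\|\le\|z_k-w\|$ for all $k$ and all $w\in\Omega$, and that every weak sequential cluster point of $\{z_k\}$ lies in $\Omega$. Then $\{z_k\}$ converges weakly to a point of $\Omega$.*

**Definition 2.2** ([22]). Let $0<\tau\le1$. The SFP has the *bounded linear regularity property with exponent $\tau$* if every bounded subset of $C$ admits a constant $\gamma>0$ such that, on this subset,
$$\gamma\,\mathrm d_S(x)\le\mathrm d_Q^\tau(Ax). \tag{2.1}$$

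We need (2.1) only on $C\cap\overline{\mathbf B}(P_Sx_0,d_0)$, and in Section 3 the letter $\gamma$ denotes a constant valid on this set. We assume $d_0>0$, since otherwise $y_n\equiv x_0$.

Let $K_0,K_1$ be closed convex subsets of a Hilbert space with $F:=K_0\cap K_1\ne\emptyset$, and write $K_k:=K_{k\bmod2}$. The over-relaxed alternating projection sequence starting at $z_0\in K_0$ is
$$p_k=P_{K_k}z_k,\qquad z_{k+1}=z_k+\lambda_k(p_k-z_k). \tag{2.2}$$
Since $z_1=p_0=z_0$, the value of $\lambda_0$ is irrelevant, and we set $\lambda_0:=1$. Put $U:=\overline{\mathbf B}(P_Fz_0,\mathrm d_F(z_0))$.

The next lemma uses the dilation that O'Connor and Vandenberghe [17] applied to primal–dual methods. Define $L:H_1\times H_2\to H_2$ by
$$L(x,w):=\sqrt\beta Ax+(I-\beta AA^*)^{1/2}w,$$
so that $LL^*=I$.

**Lemma 2.3.** *Let $K_0=C\times\{0\}$, $K_1=L^{-1}(\sqrt\beta Q)$ and $z_0=(x_0,0)$. Then $F=S\times\{0\}$ and*
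$$\mathrm d_{K_1}(x,0)=\sqrt\beta\,\mathrm d_Q(Ax)\quad\text{for all }x\in H_1. \tag{2.3}$$
*Moreover, (2.2) and Algorithm 1.1 are related by*
$$p_{2n}=(y_n,0),\qquad z_{2n+1}=(x_n,0)+\sqrt\beta L^*v_n. \tag{2.4}$$

*Proof.* Let $\Omega=\sqrt\beta Q$. The operator $L$ maps $z-L^*(I-P_\Omega)Lz$ to $P_\Omega Lz$. Since $L^*$ is an isometry, this point of $K_1$ is at distance $\mathrm d_\Omega(Lz)$ from $z$. Since $\|L\|\le1$, no point of $K_1$ is closer. Hence
$$(I-P_{K_1})z=L^*(I-P_\Omega)Lz.$$
This gives (2.3) and the description of $F$.

The identities (2.4) hold for $n=0$. If they hold for $n$, then $Lz_{2n+1}=\sqrt\beta(Ax_n+v_n)$, and so
$$z_{2n+2}=z_{2n+1}-\lambda_{2n+1}\sqrt\beta L^*(I-P_Q)(Ax_n+v_n)=(x_n,0)-\sqrt\beta L^*e_n.$$
The first component is $x_n-\beta A^*e_n$, so $p_{2n+2}=(y_{n+1},0)$. Finally,
$$z_{2n+3}=(1-\lambda_{2n+2})z_{2n+2}+\lambda_{2n+2}p_{2n+2}=(x_{n+1},0)+\sqrt\beta L^*v_{n+1}.\qquad\square$$

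Linear regularity implies a law of cosines with no loss in the constant.

**Lemma 2.4.** *Let $0<s<1$ and $c=\sqrt{1-s^2}$. Suppose that $s\,\mathrm d_F\le\mathrm d_{K_1}$ on $K_0\cap U$. Then, for all $p\in K_0\cap U$ and $q\in K_1\cap U$,*
$$\|p-q\|^2\ge\mathrm d_F^2(p)+\mathrm d_F^2(q)-2c\,\mathrm d_F(p)\,\mathrm d_F(q). \tag{2.5}$$

*Proof.* The center of $U$ lies in $F$, so $P_F(U)\subseteq U$. We first show that
$$\langle p-w,q-w\rangle\le c\|p-w\|\,\|q-w\| \tag{2.6}$$
holds both for $w=P_Fp$ and for $w=P_Fq$. In each case put $p_h=w+h(p-w)\in K_0\cap U$ for $0<h\le1$.

Let $w=P_Fp$. We may assume that the left side of (2.6) is positive. Let $\varphi$ be the acute angle between $p-w$ and $q-w$. We have $\mathrm d_F(p_h)=h\|p-w\|$. For small $h$, the projection of $p_h$ onto the line through $w$ and $q$ lies in the segment $[w,q]\subseteq K_1$. Therefore
$$sh\|p-w\|\le\mathrm d_{K_1}(p_h)\le h\|p-w\|\sin\varphi,$$
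and so $\cos\varphi\le c$.

Let $w=P_Fq$ and $w_h=P_Fp_h$. Both $\|p_h-w_h\|$ and $\|w_h-w\|$ are at most $h\|p-w\|$, and $\langle w_h-w,q-w\rangle\le0$. Applying the first case to $p_h$ and $q$ gives
$$\begin{aligned}
h\langle p-w,q-w\rangle&\le\langle p_h-w_h,q-w_h\rangle+\langle p_h-w_h,w_h-w\rangle\\
&\le ch\|p-w\|\,\|q-w_h\|+h^2\|p-w\|^2.
\end{aligned}$$
Divide by $h$ and let $h\to0$ to obtain (2.6).

Now suppose that $\mathrm d_F(p)\le\mathrm d_F(q)$, and put $\ell=\|q-P_Fp\|$. By (2.6),
$$\|p-q\|^2\ge\mathrm d_F^2(p)+\ell^2-2c\,\mathrm d_F(p)\,\ell.$$
The right side increases with $\ell$ for $\ell\ge c\,\mathrm d_F(p)$, and $\ell\ge\mathrm d_F(q)\ge c\,\mathrm d_F(p)$. This gives (2.5). If $\mathrm d_F(q)<\mathrm d_F(p)$, argue in the same way with $w=P_Fq$. $\square$

## 3. CONVERGENCE OF THE OVER-RELAXED CQ ALGORITHM

We work with (2.2) and write $d_0=\mathrm d_F(z_0)$, which equals $\mathrm d_S(x_0)$ in the setting of Lemma 2.3. Put
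$$\mu_k:=\lambda_k-1,\qquad g_k:=z_k-p_k,\qquad r_k:=p_k-p_{k+1},\qquad\pi_k:=\mathrm d_F(p_k),$$
$$\sigma_k:=\|g_{k+1}\|^2-\mu_k^2\|g_k\|^2,\qquad D_k:=\pi_k^2+\|g_k\|^2 .$$
Since $p_{k+1}+g_{k+1}=z_{k+1}=p_k-\mu_kg_k$, we have
$$r_k=g_{k+1}+\mu_kg_k. \tag{3.1}$$

**Lemma 3.1.** *For all $k\ge0$ and $w\in F$, the following hold.*

(i) *$\|z_{k+1}-w\|^2\le\|z_k-w\|^2-(1-\mu_k^2)\|g_k\|^2$ and $\|p_k-w\|\le\|z_0-w\|$. In particular, $p_k\in U$ and $\|g_k\|\le d_0$.*

(ii) *$\sigma_k\le\|p_k-w\|^2-\|p_{k+1}-w\|^2$ and $\sigma_k\le\pi_k^2-\pi_{k+1}^2$.*

(iii) *$D_{k+1}\le\mu_k^2D_k+(1-\mu_k^2)\pi_k^2$. If $D_k\to0$, then $\{p_k\}$ converges strongly to some $p^*\in F$, and $\|p_k-p^*\|\le2\sqrt{D_k}$.*

*Proof.* By Lemma 2.1(i), $\langle g_k,p_k-w\rangle\ge0$. Hence
$$\|p_k-w\|^2+\|g_k\|^2\le\|z_k-w\|^2,\qquad\|z_{k+1}-w\|^2\le\|p_k-w\|^2+\mu_k^2\|g_k\|^2. \tag{3.2}$$
These inequalities give (i). The first one at $k+1$ and the second at $k$ give the first claim of (ii). Taking $w=P_Fp_k$ gives the second claim, which is also the recursion in (iii).

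For this $w$ and $j>k$, (i) and (3.2) yield
$$\|p_j-w\|\le\|z_j-w\|\le\|z_{k+1}-w\|\le\sqrt{D_k}.$$
Thus $\|p_j-p_k\|\le2\sqrt{D_k}$, and the rest of (iii) follows. $\square$

The Fejér inequality in (i) weakens as $\lambda_k\to2$. The acceleration comes from comparing $p_k$ with $p_{k+2}$, which lies in the same set. Define
$$t_k:=\frac{1-\mu_k}{1+\mu_k}=\frac2{\lambda_k}-1,\qquad u_0:=1,\qquad u_k:=\frac{u_{k-1}}{\mu_k},\qquad m_k:=u_k(t_k-t_{k+1}).$$
Under each of (1.3)–(1.5) the sequence $\{\lambda_k\}$ is nondecreasing, so $m_k\ge0$.

**Lemma 3.2.** *For every $k\ge0$,*
$$\|r_{k+1}\|^2-t_{k+1}\sigma_{k+1}\le\mu_{k+1}\big(\|r_k\|^2-t_{k+1}\sigma_k\big). \tag{3.3}$$
*Consequently, for every $n\ge0$,*
$$u_n\big(\|r_n\|^2-t_n\sigma_n\big)\le\sum_{k=0}^{n-1}m_k\sigma_k. \tag{3.4}$$

*Proof.* Write $\mu=\mu_{k+1}$ and $\Delta=p_k-p_{k+2}=r_k+r_{k+1}$. Both $p_k$ and $p_{k+2}$ lie in $K_k$, so Lemma 2.1(i) gives
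$$\langle\mu_kg_k,\Delta\rangle\ge0\ge\langle g_{k+2},\Delta\rangle.$$
By (3.1), this says that $\langle r_k-g_{k+1},\Delta\rangle\ge0\ge\langle r_{k+1}-\mu g_{k+1},\Delta\rangle$. Subtracting, we get
$$\|r_{k+1}\|^2-\|r_k\|^2+(1-\mu)\langle g_{k+1},r_k+r_{k+1}\rangle\le0. \tag{3.5}$$
Squaring the identities $r_k-g_{k+1}=\mu_kg_k$ and $r_{k+1}-\mu g_{k+1}=g_{k+2}$ gives
$$2\langle g_{k+1},r_k\rangle=\|r_k\|^2+\sigma_k,\qquad2\mu\langle g_{k+1},r_{k+1}\rangle=\|r_{k+1}\|^2-\sigma_{k+1}.$$
Multiply (3.5) by $2\mu$ and substitute these expressions. The result is
$$(1+\mu)\|r_{k+1}\|^2-(1-\mu)\sigma_{k+1}\le\mu\big[(1+\mu)\|r_k\|^2-(1-\mu)\sigma_k\big],$$
which is (3.3). Multiplying (3.3) by $u_{k+1}$ gives
$$u_{k+1}\big(\|r_{k+1}\|^2-t_{k+1}\sigma_{k+1}\big)\le u_k\big(\|r_k\|^2-t_k\sigma_k\big)+m_k\sigma_k.$$
Since $g_0=0$ and $t_0=1$, we have $\|r_0\|^2-t_0\sigma_0=0$. Summation proves (3.4). $\square$

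The first theorem needs no regularity.

**Theorem 3.3.** *Let $\{y_n\}$ be generated by Algorithm 1.1 with (1.3). Then*
$$\mathrm d_Q(Ay_n)\le\frac{d_0}{\sqrt\beta\,(2n+1)}\quad\text{for all }n\ge0, \tag{3.6}$$
*and $\{y_n\}$ converges weakly to a solution of the SFP.*

*Proof.* Here $\mu_k=k/(k+2)$, $t_k=1/(k+1)$, $u_k=(k+1)(k+2)/2$ and $m_k=1/2$. Let $w=P_Fz_0$ and $\delta_k=\|p_k-w\|^2$. By (3.4) and Lemma 3.1(ii),
$$(n+1)(n+2)\|r_n\|^2\le(n+2)(\delta_n-\delta_{n+1})+\delta_0-\delta_n.$$
On the other hand,
$$\|(n+2)p_{n+1}-(n+1)p_n-w\|^2=(n+2)\delta_{n+1}-(n+1)\delta_n+(n+1)(n+2)\|r_n\|^2.$$
Therefore
$$\|(n+2)p_{n+1}-(n+1)p_n-w\|\le d_0. \tag{3.7}$$
So $p_{n+1}$ is within $d_0/(n+2)$ of the point $\frac{n+1}{n+2}p_n+\frac1{n+2}w\in K_n$. Together with the trivial case $k=0$, this gives
$$\mathrm d_{K_{k+1}}(p_k)\le\frac{d_0}{k+1}\quad\text{for all }k\ge0. \tag{3.8}$$
Taking $k=2n$ and using Lemma 2.3 proves (3.6).

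Next, (3.7) and $\|p_k-w\|\le d_0$ give $\|r_k\|\le2d_0/(k+2)$. By (3.1),
$$\big|\,\|g_{k+1}\|-\|g_k\|\,\big|\le\|r_k\|+(1-\mu_k)\|g_k\|\le\frac{4d_0}{k+2}.$$
Lemma 3.1(i) gives $\sum_k\|g_k\|^2/(k+2)<\infty$. Let $\eta>0$ and $\kappa=\eta/(4d_0)$. If $\|g_k\|\ge2\eta$, then $\|g_j\|\ge\eta$ for $k\le j\le k+\kappa(k+2)$. These indices contribute at least $\eta^2\kappa/(1+\kappa)$ to the series, so this can happen for only finitely many $k$.

Thus $g_k\to0$, and both $\mathrm d_{K_0}(z_k)$ and $\mathrm d_{K_1}(z_k)$ tend to zero. Every weak sequential cluster point of $\{z_k\}$ therefore lies in $F$. By Lemma 2.1(ii), $\{z_k\}$ converges weakly to a point of $F$, and so does $p_{2n}=(y_n,0)$. $\square$

The second theorem extends Young's formula to convex sets.

**Theorem 3.4.** *Suppose that the SFP has the bounded linear regularity property with exponent $1$. Let $0<s<1$ satisfy $s\le\gamma\sqrt\beta$, and put $c=\sqrt{1-s^2}$. Let $\{y_n\}$ be generated by Algorithm 1.1 with (1.4), and let $\zeta$ be the largest modulus of a root of*
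$$X^2-c\lambda X+(\lambda-1). \tag{3.9}$$
*Then $\zeta<1$, the sequence $\{y_n\}$ converges strongly to some $x^*\in S$, and for $n\ge1$,*
$$\mathrm d_S(y_n)\le(2n+1)\zeta^{2n}d_0,\qquad\|y_n-x^*\|\le7n\,\zeta^{2n-1}d_0 .$$
*In particular, $\lambda=2/(1+s)$ gives $\zeta^2=(1-s)/(1+s)$.*

*Proof.* Put $\mu=\lambda-1$. The roots of (3.9) have product $\mu\in(0,1)$ and positive sum, and the polynomial is positive at $1$. Hence $\sqrt\mu\le\zeta<1$. For $\lambda=2/(1+s)$ the discriminant vanishes, so $\zeta^2=\mu=(1-s)/(1+s)$.

For $k\ge1$ we have $t_k=t:=2/\lambda-1$, $u_k=\mu^{-k}$ and $m_k=0$, while $m_0=1-t$. Also $\sigma_0\le d_0^2$. Thus (3.4) and Lemma 3.1(ii) give
$$\|r_k\|^2-t(\pi_k^2-\pi_{k+1}^2)\le(1-t)\mu^kd_0^2\quad(k\ge1).$$
This also holds for $k=0$, because $\|r_0\|^2=\sigma_0\le\pi_0^2-\pi_1^2$.

By (2.1) and (2.3), Lemma 2.4 applies and yields $\|r_k\|^2\ge\pi_k^2+\pi_{k+1}^2-2c\pi_k\pi_{k+1}$. Since $1+t=2/\lambda$ and $1-t=2\mu/\lambda$, we obtain
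$$\pi_{k+1}^2-c\lambda\pi_k\pi_{k+1}+\mu\pi_k^2\le\mu^{k+1}d_0^2. \tag{3.10}$$

If $\pi_{k+1}\ge\zeta\pi_k$, the left side of (3.10) is at least $(\pi_{k+1}-\zeta\pi_k)^2$. For real roots this follows by factoring. For nonreal roots it follows from $\zeta=\sqrt\mu$ and $c\lambda<2\zeta$. In every case, therefore, $\pi_{k+1}\le\zeta\pi_k+\zeta^{k+1}d_0$. By induction,
$$\pi_k\le(k+1)\zeta^kd_0. \tag{3.11}$$

Lemma 3.1(iii) and $\mu\le\zeta^2$ now give
$$\begin{aligned}
D_{k+1}&\le\mu^{2k}d_0^2+(1-\mu^2)\sum_{j=1}^k\mu^{2(k-j)}\pi_j^2\\
&\le(k+1)^2\zeta^{2k}d_0^2\Big(1+(1-\mu^2)\sum_{i\ge0}\mu^i\Big)\le3(k+1)^2\zeta^{2k}d_0^2.
\end{aligned}$$
Hence $p_k\to(x^*,0)\in F$, and $\|p_k-(x^*,0)\|\le2\sqrt3\,k\zeta^{k-1}d_0$ for $k\ge1$. Take $k=2n$ here and in (3.11). $\square$

The third theorem treats the Hölderian case. Its schedule does not use $\gamma$ and involves no restarts.

**Theorem 3.5.** *Suppose that the SFP has the bounded linear regularity property with exponent $\tau\in(0,1)$. Let $\{y_n\}$ be generated by Algorithm 1.1 with (1.5) and $a>1/(1-\tau)$. Then $\{y_n\}$ converges strongly to some $x^*\in S$, and for all $n\ge0$,*
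$$\|y_n-x^*\|\le M(n+1)^{-\frac{\tau}{1-\tau}},\qquad\mathrm d_Q(Ay_n)\le M(n+1)^{-\frac1{1-\tau}},$$
*where $M$ depends only on $a,\tau,\gamma,\beta$ and an upper bound for $d_0$.*

*Proof.* The constants $c_1,c_2,\dots$ below depend only on $a$ and $\tau$. Note that $a>1+\theta$ and $\tau(1+\theta)=\theta$.

Of the two points $p_k,p_{k+1}\in U$, one lies in $K_0$ and the other in $K_1$. By (2.1) and (2.3), the one in $K_0$ is within $\gamma^{-1}\beta^{-\tau/2}\|r_k\|^\tau$ of $F$. Since $\|r_k\|\le2d_0$, it follows that
$$\pi_k\le\Gamma\|r_k\|^\tau,\qquad\Gamma:=\gamma^{-1}\beta^{-\tau/2}+(2d_0)^{1-\tau}. \tag{3.12}$$

Under (1.5) we have $\mu_k=k/(k+2a)$ and $t_k=a/(k+a)$. The weight $u_k=\prod_{j=1}^k(1+2a/j)$ lies between two positive multiples of $(k+1)^{2a}$. Moreover,
$$m_k=\frac{au_k}{(k+a)(k+a+1)},\qquad\frac{m_k}{m_{k-1}}=1+\frac{2(a-1)(k+a)}{k(k+a+1)}\quad(k\ge1).$$
With $m_{-1}:=0$, this shows that $0\le m_k-m_{k-1}\le c_1(k+1)^{2a-3}$ for all $k\ge0$.

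Let $M_n:=\max_{k\le n}(k+1)^\theta\pi_k$. Lemma 3.1(ii) and summation by parts give
$$\sum_{k<n}m_k\sigma_k\le\sum_{k<n}(m_k-m_{k-1})\pi_k^2\le c_1M_n^2\sum_{k<n}(k+1)^{2a-3-2\theta}\le c_2M_n^2(n+1)^{2a-2-2\theta}.$$
The last step uses $a>1+\theta$. We also have $\sigma_n\le\pi_n^2-\pi_{n+1}^2\le2\pi_n\|r_n\|$ and $t_n\le a/(n+1)$. By (3.4), the number $X_n:=(n+1)^{1+\theta}\|r_n\|$ satisfies
$$X_n^2\le2aM_nX_n+c_3M_n^2.$$
Thus $X_n\le c_4M_n$. For $k\le n$, (3.12) gives
$$(k+1)^\theta\pi_k\le\Gamma X_k^\tau\le\Gamma(c_4M_n)^\tau.$$
Taking the maximum over $k\le n$ yields
$$M_n\le\overline M:=(\Gamma c_4^\tau)^{1/(1-\tau)}.$$
The residual estimate follows from $\sqrt\beta\,\mathrm d_Q(Ay_n)\le\|r_{2n}\|$ and $X_{2n}\le c_4\overline M$.

Finally, multiply the recursion of Lemma 3.1(iii) by $u_k^2$ and sum. Since $\mu_0=0$, $\mu_ku_k=u_{k-1}$ and $1-\mu_k^2\le4a/(k+2a)$, we get
$$D_{n+1}\le u_n^{-2}\sum_{k\le n}(1-\mu_k^2)u_k^2\pi_k^2\le c_5\overline M^2(n+1)^{-2\theta}.$$
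Together with $D_0=d_0^2$, Lemma 3.1(iii) gives the strong convergence and the first estimate. $\square$

If neither $\tau$ nor $\gamma$ is known, the usual restart argument (compare [18]) can be combined with Theorem 3.3. It costs one more evaluation of $\mathrm d_Q(A\,\cdot)$ per iteration.

**Corollary 3.6.** *Suppose that the SFP has the bounded linear regularity property with exponent $\tau\in(0,1]$. Run Algorithm 1.1 with (1.3), and restart it from the current output whenever the residual $\mathrm d_Q(A\,\cdot)$ is at most half its value at the last start. Stop if a solution is reached. Then the outputs $y_n$, numbered consecutively, converge strongly to a solution $x^*$. The convergence is linear if $\tau=1$, and $\|y_n-x^*\|=O(n^{-\theta})$ if $\tau<1$.*

*Proof.* Assume that the method does not stop. Let $\hat x_j$ be the $j$-th starting point and $\rho_j=\mathrm d_Q(A\hat x_j)$, so that $\rho_{j+1}\le\rho_j/2$. By Lemma 3.1(i), every output $y$ from stage $j$ onward satisfies $\|y-w\|\le\|\hat x_j-w\|$ for all $w\in S$. Hence (2.1) applies to all outputs.

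By (3.6), stage $j$ has at most $1+\rho_j^{\tau-1}/(\gamma\sqrt\beta)$ iterations. All outputs from stage $j$ onward lie within $\rho_j^\tau/\gamma$ of $P_S\hat x_j$. They therefore converge to some $x^*\in S$, and $\|y_n-x^*\|\le2\rho_j^\tau/\gamma$ during stage $j$. If $\tau=1$, the stages have bounded length. If $\tau<1$, summing a geometric series shows that $n=O(\rho_j^{\tau-1})$ during stage $j$. Both claims follow. $\square$

The proofs of (3.8) and (3.11) apply to any pair of sets $K_0,K_1$. We record the result for alternating projections.

**Corollary 3.7.** *Let $K_0,K_1$ be closed convex subsets of a Hilbert space with $F=K_0\cap K_1\ne\emptyset$, and let $\{p_k\}$ be generated by (2.2) from $z_0\in K_0$.*

(i) *Under (1.3), the point $p_k$ lies in one of the two sets and is within $\mathrm d_F(z_0)/(k+1)$ of the other.*

(ii) *Under (1.4), if $0<s<1$ and $s\,\mathrm d_F\le\mathrm d_{K_1}$ on $K_0\cap U$, then $\mathrm d_F(p_k)\le(k+1)\zeta^k\mathrm d_F(z_0)$, with $\zeta$ as in Theorem 3.4.*

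For two lines meeting at the angle $\arcsin s$, the coordinates of the points $p_k$ along the lines satisfy the linear recurrence with characteristic polynomial (3.9). The number $\zeta$ in (ii) therefore cannot be lowered for any $\lambda$. In this sense, two lines are the worst case among all pairs of convex sets with a given regularity constant.

## 4. OPTIMALITY AND EXAMPLES

A *span method* starts from $x_0$ and forms new vectors only by taking linear combinations of available vectors and by applying $A$, $A^*$, $P_C$ or $P_Q$ to them. Its coefficients may be chosen in any way. This class contains (1.2), Algorithm 1.1, and their inertial and restarted variants.

The next proposition is the classical Chebyshev argument; see Nemirovsky [16]. We include a proof to cover the Hölderian case. As usual for such bounds, the problem depends on $n$.

**Proposition 4.1.** *Let $n\ge1$. For each assertion below there is an SFP with $\|A\|=1$, $S=\{x^*\}$, $x_0=0$ and $0<d_0\le1$ such that the assertion holds for every $y\in H_1$ produced by a span method with at most $n$ applications of $A^*$.*

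(i) *$\mathrm d_Q(Ay)\ge d_0/(2n+1)$.*

(ii) *For a given $s\in(0,1)$, (2.1) holds on $C$ with $\tau=1$ and $\gamma=s$, and $\|y-x^*\|\ge\big(\frac{1-s}{1+s}\big)^nd_0$.*

(iii) *For a given $\tau\in(0,1)$, (2.1) holds on $C$ with $\gamma=1$, and $\|y-x^*\|\ge(2n+1)^{-\theta}/(2e)$.*

*Proof.* Let $A=\mathrm{diag}(\omega_0,\dots,\omega_n)$ with $1=\omega_0>\dots>\omega_n>0$. Let $0<R\le1$, $\|x^*\|=R$, $C=\overline{\mathbf B}(0,R)$ and $Q=\{Ax^*\}$. The map $P_C$ only rescales its argument, and $P_Q$ is constant. By induction, $x^*-y=\Pi(A^2)x^*$ for some polynomial $\Pi$ of degree at most $n$ with $\Pi(0)=1$.

Let $\ell_j$ be the value at $0$ of the $j$-th Lagrange basis polynomial for the nodes $\omega_j^2$. The signs of the $\ell_j$ alternate. For $i\in\{0,1\}$, put
$$W=\sum_j|\ell_j|\omega_j^{-i},\qquad x_j^*=R\big(|\ell_j|\omega_j^{-i}/W\big)^{1/2}.$$
The Cauchy–Schwarz inequality gives
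$$1=\sum_j\ell_j\Pi(\omega_j^2)\le\frac WR\,\|A^i(y-x^*)\|. \tag{4.1}$$
If a polynomial $\Psi$ of degree at most $n$ satisfies $\omega_j^i\Psi(\omega_j^2)=(-1)^j$ for all $j$, then $W=|\Psi(0)|$. Let $T_k$ denote the Chebyshev polynomial of degree $k$.

For (i), take $i=1$, $\omega_j=\cos\frac{j\pi}{2n+1}$ and $\omega\Psi(\omega^2)=T_{2n+1}(\omega)$. Then $W=2n+1$.

For (ii), take $i=0$,
$$\omega_j^2=\frac{1+s^2}2+\frac{1-s^2}2\cos\frac{j\pi}n,\qquad\Psi(\xi)=T_n\Big(\frac{2\xi-1-s^2}{1-s^2}\Big).$$
Then $\omega_n=s$ and $W=T_n\big(\frac{1+s^2}{1-s^2}\big)\le\big(\frac{1+s}{1-s}\big)^n$.

For (iii), use (ii) with $s=1/(2n+1)$ and $2R=s^\theta$. For $x\in C$,
$$\|x-x^*\|\le(2R)^{1-\tau}\|x-x^*\|^\tau\le\|A(x-x^*)\|^\tau.$$
Also $\big(\frac{1-s}{1+s}\big)^n=\big(\frac n{n+1}\big)^n\ge1/e$. $\square$

Thus, for $\beta=1/\|A\|^2$, the bound (3.6), the factor $(1-s)/(1+s)$ and the exponent $\theta$ are optimal among span methods. The next example shows that the parameter range of [22] does not reach this exponent.

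**Example 4.2.** Let $0<\tau<1$, $A=I$ on $\mathbb R^2$, $C=\mathbb R\times\{0\}$ and $Q=\{(\xi,\eta):\eta\ge|\xi|^{1/\tau}\}$. Then $S=\{0\}$. Put $q=2/\theta$. For $\xi>0$,
$$P_Q(\xi,0)=(\hat\xi,\hat\xi^{1/\tau}),\qquad\xi=\hat\xi+\tau^{-1}\hat\xi^{1+q},\qquad0<\hat\xi<\xi.$$
Hence the SFP has the bounded linear regularity property with exponent $\tau$.

Run (1.2) from $x_0=(\xi_0,0)$, where $\xi_0>0$ and $\xi_0^q\le\tau/4$, with arbitrary $\alpha_n\in[0,1]$ and $\beta_n\in[0,2]$. Since $A=I$, this includes the constant and dynamic stepsizes of [22]. The iterates $x_n=(\xi_n,0)$ satisfy
$$\xi_n\ge\xi_{n+1}\ge\xi_n(1-2\xi_n^q/\tau)>0.$$
The differences $\xi_{n+1}^{-q}-\xi_n^{-q}$ are therefore bounded, and $\|x_n\|$ is at least a positive multiple of $(n+1)^{-\theta/2}$. On the same problem, Theorem 3.5 gives $O(n^{-\theta})$.

**Remark 4.3.** In the compressed sensing model of [22, Section 4], $C$ is an $\ell_1$-ball and $Q$ is a Euclidean ball. By [22, Remark 4.1], the regularity property holds with $\tau=1/2$, for which the estimate of [22] is $O(n^{-1/2})$. Theorem 3.5 with $a=3$ gives $O(n^{-1})$. If the rows of $A$ are orthonormal and $\beta=1$, this requires only over-relaxing the projections onto $A^{-1}Q$ and $C$ by $\lambda_k=2(k+3)/(k+6)$. We have not carried out numerical experiments.
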